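# Detection limits for monotone hazard ratios in a group of specified covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proportionality of hazards is tested for $k$ specified covariates against log-linear alternatives in which every hazard ratio is monotone in time. The data are $n$ right censored observations with at most $n^{1/4}$ bounded, well conditioned covariates, bounded relative risks, and a probability of complete follow-up bounded away from zero. The order of the smallest uniformly detectable squared $L_2$ distance is found. It is $k^{1/4}\{\log n\log(ek)\}^{1/2}/n$ for $k\le(\log n\log\log n)^{2/3}$, and $k^{1/2}(\log n\log\log n)^{1/3}/n$ for larger $k$. A lower bound for all tests is proved, and a test attaining it is constructed.

## 1 Introduction

Bagdonavičius and Levulienė [2] test the proportional hazards (PH) assumption for a group of $k$ covariates. Their score statistic is meant to detect log-hazard rates which cross, converge or diverge. They compute its power, for one covariate, at distance $n^{-1/2}$ along one prescribed function of time. General weighted residual tests are given by Grambsch and Therneau [6]. Monotone hazard ratios in two samples are studied by Gill and Schumacher [5] and Wu and Westling [11].

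We ask how much power can be guaranteed if only the qualitative description is kept: hazard ratios are monotone, but their shape is unknown. Under Assumptions A below, the smallest uniformly detectable squared $L_2$ distance has order $r/n$, where

$$
r=\begin{cases}
k^{1/4}\{\log n\,\log(ek)\}^{1/2}, & k\le(\log n\log\log n)^{2/3}\quad\text{(Case I)},\\[2pt]
k^{1/2}(\log n\,\log\log n)^{1/3}, & k>(\log n\log\log n)^{2/3}\quad\text{(Case II)}.
\end{cases}\tag{1}
$$

The lower bound holds even when all nuisance parameters are known. For a fixed number of covariates, the test of [2] can miss alternatives at any squared distance $o(n^{-1/2})$. By (1), this can be improved to order $\sqrt{\log n}/n$ and no further.

The closest earlier results that we know concern Gaussian means. Wei, Wainwright and Guntuboyina [10] obtain $\sqrt{\log n}$ for one monotone sequence, which corresponds to $k=1$. Our lower bound builds on their use of sparse priors over geometric scales. Liu, Gao and Samworth [9] obtain $\sqrt{k\log\log n}+\log\log n$ for a single jump of a $k$-dimensional mean.

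Neither result gives (1). Our alternatives have an unknown direction as well as an unknown shape, so they do not form a convex cone. Counting $\log n$ degrees of freedom for each covariate suggests $\sqrt{k\log n}$, but $r$ is of smaller order whenever $k\to\infty$.

## 2 Modeling monotone hazard ratios for a group of covariates

Let $z\in\mathbb R^m$ be the covariate vector. A bar over a vector denotes its first $k$ coordinates, which are the specified ones. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell_1$ norm and $\|\cdot\|$ for the operator norm. Consider the model

$$
\lambda(t|z)=\lambda(t)\exp\{\beta^Tz+h(t)\gamma^T\bar z\}=\lambda(t)e^{\beta(t)^Tz},\qquad 0\le t\le\tau,\tag{2}
$$

where $\gamma\in\mathbb R^k$, $|\gamma|=1$, and $h$ is nondecreasing. Set $\Lambda(t)=\int_0^t\lambda(u)du$ and $F=1-e^{-\Lambda}$. To first order, the approaching alternatives of [2] are of the form (2) with $h$ proportional to $F$.

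The common shape $h$ is forced by monotonicity of all hazard ratios when the covariates range over an open set. Indeed, $u^T\beta(t)$ is then monotone for every $u$. Thus $u^T\{\beta(t)-\beta(0)\}$ and $u^T\{\beta(\tau)-\beta(t)\}$ never have opposite signs. It follows that $\beta(t)$ moves monotonically along the segment from $\beta(0)$ to $\beta(\tau)$.

The departure from the PH model is measured by

$$
\Delta^2=\min_{b\in\mathbb R^m}\int_0^\tau|\beta(t)-b|^2d\Lambda(t)=\min_{a\in\mathbb R}\int_0^\tau(h-a)^2d\Lambda .
$$

The null hypothesis is $\Delta=0$. We observe $n$ independent copies of $(X,\delta,z)$. Here $X=T\wedge T^c$ and $\delta=\mathbf 1\{T\le T^c\}$, with failure time $T$ and censoring time $T^c\le\tau$. Fix $K\ge2$.

**Assumptions A.**

a) $T$ and $T^c$ are independent given $z$, and $P(T^c=\tau\mid z)\ge1/K$;

b) $\max_i|z_i|\le K$, $\|Ezz^T\|\le K$, and the eigenvalues of $\operatorname{Cov}(z)$ are at least $1/K$;

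c) $\beta(t)\in\mathcal B=\{b:|b|_1\le K\}$ for all $t$;

d) $1/K\le\Lambda(\tau)\le K$;

e) $1\le k\le m\le n^{1/4}$.

Assumptions b) and c) bound the relative risks. The covariates may be dependent, censoring may depend on them, and no smoothness is required.

The law may change with $n$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $K$. Unless a law is explicitly fixed, limits are uniform over the laws satisfying Assumptions A. We take $n$ sufficiently large throughout.

Set $L=\log n$ and $s=\lceil\sqrt k\,L/r\rceil$. Set $\ell=\log(ek)$ in Case I and $\ell=\log L$ in Case II. From (1),

$$
\begin{gathered}
rs\asymp\sqrt k\,L,\qquad c\sqrt L\le s\le CL^{2/3},\qquad \sqrt L\le r\le\sqrt k\,L,\\
\text{Case I: } r\asymp s\ell,\ \ r\ge ck;\qquad\quad \text{Case II: } r^2\asymp ks\ell,\ \ r\ge cs\ell .
\end{gathered}\tag{3}
$$

## 3 Test statistic

The test below serves to show that (1) is attainable. Its constants are not optimized for practical use.

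We eliminate the baseline hazard by pairing units, as in Holt and Prentice [7]. For two units $(X,\delta,z)$ and $(X',\delta',z')$, set $S=X\wedge X'$ and $x=z-z'$. Call the pair *informative* if $X\ne X'$ and the earlier time is a failure. Set $y=\mathbf 1\{X<X'\}$.

By Assumptions A, $\pi(t,z)=P(X>t\mid z)$ lies in $[c,1]$ for $t<\tau$. Moreover,

$$
P(\text{informative},\,S\in dt,\,y=1\mid z,z')=\pi(t,z)\pi(t,z')e^{\beta(t)^Tz}d\Lambda(t),
$$

and the formula for $y=0$ is symmetric. So, with $\sigma(a)=1/(1+e^{-a})$,

$$
P(y=1\mid\text{informative},S,x)=\sigma(\beta(S)^Tx).\tag{4}
$$

The same formula shows that a pair is informative with probability at least $c$. It also shows that the law $G$ of $S$ in informative pairs satisfies $dG\asymp d\Lambda$, and that for $\varphi\ge0$

$$
\text{all eigenvalues of }E[\mathbf 1\{\text{informative}\}\varphi(S)xx^T]\text{ are }\asymp\int\varphi\,dG.\tag{5}
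$$

Note also that $|x|\le C\sqrt m$, and $c\le\sigma'(b^Tx)\le1/4$ for $b\in\mathcal B$.

Form five independent folds, each of $\nu=\lfloor n/10\rfloor$ pairs.

**Blocks.** Let $Q\ge2$ be an integer depending only on $K$, chosen in Lemma 1. Set $d=\lfloor\log_2(n/L^{1/4})\rfloor$. Let $0=p_0<\dots<p_J=1$ consist of $0$, $1$ and the points

$$
2^{-l},\quad 1-2^{-l}\quad(2\le l\le d),\qquad \tfrac14+\tfrac{i}{2Q}\quad(0<i<Q).
$$

Set $w_j=p_j-p_{j-1}$. Then $J\asymp L$ and $\sum_j\sqrt{w_j}\le C\sqrt Q$.

Let $t_j$ be the empirical $p_j$-quantile of $S$ among the informative pairs of fold 1, with $t_0=0$ and $t_J=\tau$. Set $B_j=(t_{j-1},t_j]$ and $I_j=\mathbf 1\{\text{informative},\,S\in B_j\}$. The $Q$ indices $o$ with $1/4<p_o\le3/4$ are called *anchors*. The following steps are carried out for every anchor.

**Scores.** Let $\tilde\beta$ maximize over $\mathcal B$ the logistic likelihood of the pairs of fold 2 with $I_o=1$. Set

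$$
\hat H_j=\frac1\nu\sum_{\text{fold }3}I_j\sigma'(\tilde\beta^Tx)xx^T,\qquad
U_j=\frac1\nu\sum_{\text{fold }4}I_j\{y-\sigma(\tilde\beta^Tx)\}x .
$$

Let $\iota_j=-1$ for $j<o$ and $\iota_j=1$ for $j\ge o$. Let $Z$ be the $k\times J$ matrix with columns

$$
Z_j=\iota_j\sqrt{\nu/w_j}\;\overline{U_j-\hat H_j\hat H_o^{-1}U_o}.
$$

Define $Z^*$ in the same way, with fold 5 in place of fold 4. For unit vectors $u\in\mathbb R^k$ and $v\in\mathbb R^J$,

$$
u^TZ^*v=\nu^{-1/2}\sum_{\text{fold }5}f(u,v)\{y-\sigma(\tilde\beta^Tx)\},
$$

where

$$
f(u,v)=\sum_j\iota_jv_jw_j^{-1/2}\,u^T\,\overline{I_jx-I_o\hat H_j\hat H_o^{-1}x}.
$$

Set $\hat V(u,v)=\nu^{-1}\sum_{\text{fold }5}f(u,v)^2$.

**Directions.** We combine a sum statistic with a scan, as Butucea and Ingster [3] do for submatrices. In Case I we also use thresholding, as in sparse mean testing [4].

Write $[v]=v/|v|$, with $[0]$ a fixed unit vector. Let $\mathcal U$ be a $1/2$-net of the unit sphere of $\mathbb R^k$ with at most $5^k$ points. Let $\mathcal V$ be the union of such nets over all $s$-dimensional coordinate subspaces of $\mathbb R^J$, so that $|\mathcal V|\le(5J)^s$. Let $\psi(a)=\operatorname{sign}(a)(|a|-\theta)_+$, applied coordinatewise. Here $\theta=C_1\sqrt\ell$, and $C_1=C_1(K)$ is chosen in Section 4. Define

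$$
\mathcal L_1=\{([Z\mathbf 1],[\mathbf 1])\},\qquad
\mathcal L_2=\begin{cases}\{(u,[\psi(Z^Tu)]):u\in\mathcal U\}&\text{in Case I},\\ \{([Zv],v):v\in\mathcal V\}&\text{in Case II}.\end{cases}
$$

Both lists have $n^{o(1)}$ elements.

**The test.** Fix $\alpha\in(0,1)$. Reject if, for some anchor, some $i\in\{1,2\}$ and some $(u,v)\in\mathcal L_i$,

$$
u^TZ^*v>1+\Bigl\{\tfrac12\hat V(u,v)\log(2Q|\mathcal L_i|/\alpha)\Bigr\}^{1/2}.\tag{6}
$$

If a quantity above is undefined, the test does not reject.

Given folds 1–3, the matrices $Z$ and $Z^*$ are independent and have a common mean $\Theta$. Denote its columns by $\Theta_j$, and set $\epsilon_n=(mL/n)^{1/2}$.

**Lemma 1.** *Under (2) and Assumptions A, one can choose $Q=Q(K)$ and an event $\mathcal E$ determined by folds 1–3, with $P(\mathcal E)\to1$, on which the following statements hold. Expectations are conditional on these folds.*

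*1) For every anchor and all unit $u,v$, we have $Ef(u,v)^2\le C$. If $v$ is the $j$th coordinate vector, then $|f(u,v)|\le C(\sqrt{k/w_j}+\sqrt m)$.*

*2) Under the PH model, $|\tilde\beta-\beta|\le\epsilon_n$ and $\sum_j|\Theta_j|=o(1)$ for every anchor.*

*3) If $n\Delta^2\ge r$, then for some anchor*

$$
\|\Theta\|\ge c\sqrt n\,\Delta,\qquad \Bigl|\sum_j\Theta_j\Bigr|\ge c\sum_j|\Theta_j|.\tag{7}
$$

*Proof.* Until $Q$ is chosen, the constants $c,C$ do not depend on it. Under the PH model we take $h=0$.

*The event $\mathcal E$.* With probability tending to one, fold 1 has at least $cn$ informative pairs. Given their number, $G(B_j)$ is a sum of uniform spacings. It has mean $w_j+O(1/n)$ and variance $O(w_j/n)$. Since $\sum_j(nw_j)^{-1}\to0$, Chebyshev's inequality gives, with probability tending to one,

$$
w_j/2\le G(B_j)\le2w_j\quad\text{for all }j.\tag{8}
$$

For an anchor $o$ set

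$$
\beta_o=\beta(t_{o-1}),\qquad g=h-h(t_{o-1}),\qquad\omega=h(t_o)-h(t_{o-1}),
$$

$$
\Gamma_j=E\bigl[I_j\{\sigma(\beta(S)^Tx)-\sigma(\beta_o^Tx)\}x\bigr].
$$

By (5) and (8), $|\Gamma_o|\le Cw_o\omega$.

Consider the log-likelihood defining $\tilde\beta$, divided by $\nu$. Its gradient at $\beta_o$ has mean $\Gamma_o$ and total variance at most $Cm/n$. The matrix $\nu^{-1}\sum_{\text{fold }2}I_oxx^T$ differs from its mean by $O_P(m/\sqrt n)$ in Frobenius norm. So, with probability tending to one, this log-likelihood is $cw_o$-strongly concave on $\mathcal B$. Since $\beta_o\in\mathcal B$, we obtain, with probability tending to one,

$$
e_o:=|\tilde\beta-\beta_o|\le C\omega+\epsilon_n.\tag{9}
$$

Let $H_j$ be the mean of $\hat H_j$ given folds 1 and 2. The Frobenius bound gives $E\sum_j\|\hat H_j-H_j\|^2/w_j\le CJm^2/n$. Set $\kappa=mL/\sqrt n$, so that $J\kappa\to0$. With probability tending to one,

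$$
\|\hat H_j-H_j\|\le\kappa\sqrt{w_j}\quad\text{for all }j.\tag{10}
$$

Let $\mathcal E$ be the event that (8)–(10) hold for all anchors. On $\mathcal E$,

$$
\|\hat H_j\|\le C(w_j+\kappa\sqrt{w_j}),\qquad\|\hat H_o^{-1}\|\le C/w_o.\tag{11}
$$

*The mean.* By (4), (5), (10) and the mean value theorem,

$$
EU_j=\Gamma_j+\hat H_j(\beta_o-\tilde\beta)+\rho_j,\qquad
|\rho_j|\le Cw_j\min(e_o,\sqrt m\,e_o^2)+\kappa\sqrt{w_j}\,e_o .
$$

By (9), $\min(e_o,\sqrt m\,e_o^2)\le C(\omega+\sqrt m\,\epsilon_n^2)$. Assumption e) gives $\sqrt m\,\epsilon_n^2+\kappa\epsilon_n=o(n^{-3/5})$. Hence

$$
|\rho_j|\le C(w_j+\kappa\sqrt{w_j})\omega+\sqrt{w_j}\,n^{-3/5}.
$$

The terms linear in $\beta_o-\tilde\beta$ cancel in $\Theta$, because

$$
E(U_j-\hat H_j\hat H_o^{-1}U_o)=\Gamma_j+\rho_j-\hat H_j\hat H_o^{-1}(\Gamma_o+\rho_o).
$$

Set $\Theta_j^0=\iota_j\sqrt{\nu/w_j}\,\bar\Gamma_j$. Using (11),

$$
\sum_j|\Theta_j-\Theta_j^0|\le C\sqrt n\sum_j\bigl\{(\sqrt{w_j}+\kappa)\omega+\sqrt Q\,n^{-3/5}\bigr\}\le C\sqrt{nQ}\,\omega+o(1).\tag{12}
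$$

Under the PH model, $\omega=0$ and $\Theta^0=0$. This proves 2).

*The signal.* Set $a_j=\sqrt{n/w_j}\int_{B_j}|g|\,dG$. On $B_j$ we have $\iota_jg=|g|$. So (5) and the bounds on $\sigma'$ give

$$
\gamma^T\Theta_j^0\ge ca_j,\qquad|\Theta_j^0|\le Ca_j.\tag{13}
$$

For $1<j<J$ let $j'=j+\iota_j$. Then $w_{j'}\ge w_j/2$, and monotonicity gives $\sup_{B_j}|g|\le\inf_{B_{j'}}|g|$. Hence $n\int_{B_j}g^2dG\le Ca_{j'}^2$. The two end blocks contribute at most $CL^{1/4}$ to $n\int g^2dG$, because $|g|\le2K$. Thus

$$
n\Delta^2\le C|a|^2+CL^{1/4}.
$$

As $n\Delta^2\ge r\ge\sqrt L$, it follows that $|a|\ge c\sqrt n\,\Delta$.

The values of $\omega$ for the $Q$ anchors add up to the increment of $h$ between the two empirical quartiles. Each of the two outer intervals has $G$-mass at least $1/8$, so this increment is at most $C\Delta$. Some anchor therefore has $\omega\le C\Delta/Q$. For this anchor, the right side of (12) is at most $\{CQ^{-1/2}+o(1)\}|a|$.

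Choose $Q=Q(K)$ large. Then (12) and (13) yield

$$
|\Theta^T\gamma|\ge c|a|,\qquad\gamma^T\sum_j\Theta_j\ge c|a|_1,\qquad\sum_j|\Theta_j|\le C|a|_1 .
$$

This proves 3).

*The variance.* Now $Q$ is fixed. The terms $I_jx$ in $f(u,v)$ have disjoint supports. By (5) and (8), their contribution has second moment at most $C\sum_jv_j^2=C$. The remaining part has the form $I_ob^Tx$, where $|b|\le C\sum_j|v_j|(\sqrt{w_j}+\kappa)\le C$ by (11). Together with (5) and $|\bar x|\le C\sqrt k$, this gives both statements of 1). ∎

**Theorem 1.** *Under the PH model and Assumptions A, the test (6) rejects with probability at most $\alpha+o(1)$.*

*Proof.* Condition on folds 1–4 and suppose that $\mathcal E$ holds. Let $D$ be the matrix $Z^*$ with each $y$ replaced by $\sigma(\beta^Tx)$. Its mean is $\Theta$. By Lemma 1, each entry of $D$ has variance at most $Cm\epsilon_n^2$. Hence

$$
E\|D\|^2\le o(1)+CkJm\epsilon_n^2\le o(1)+Cm^3L^2/n\to0 .
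$$

So $\|D\|\le1$ for all anchors, with probability tending to one.

Next condition also on the values of $S$ and $x$ in fold 5, and on which of its pairs are informative. By (4), $u^T(Z^*-D)v$ is a weighted sum of independent centered Bernoulli variables. The squared weights add up to $\hat V(u,v)$. By Hoeffding's inequality, this sum exceeds the square root in (6) with probability at most $\alpha/(2Q|\mathcal L_i|)$. Summing over the lists and anchors completes the proof. ∎

## 4 Uniform power under monotone alternatives

The second inequality in (7) says that the columns of $\Theta$ cannot cancel. So a signal spread over more than about $s$ blocks is visible in their sum. A signal concentrated on fewer blocks is found by the list $\mathcal L_2$.

**Theorem 2.** *There is $A_0=A_0(K,\alpha)$ such that, for $A\ge A_0$, the test (6) has power at least $1-CA^{-1/2}-o(1)$, uniformly over the laws satisfying (2), Assumptions A and $n\Delta^2\ge Ar$.*

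*Proof.* Condition on folds 1–3, suppose that $\mathcal E$ holds, and take an anchor satisfying (7). Set $R=\|\Theta\|$, so that $R^2\ge cAr$. Call an event *likely* if its conditional probability is at least $1-CA^{-1/2}$. We show that it is likely that some $(u,v)$ in some list $\mathcal L_i$ satisfies

$$
u^T\Theta v\ge c\{A\log(e|\mathcal L_i|)\}^{1/2}.\tag{14}
$$

First let $v$ be a fixed unit vector with $|\Theta v|^2\ge cA$. By Lemma 1, the covariance matrix of $Zv$ has norm at most $C$. By Chebyshev's and Markov's inequalities, the events

$$
(Zv)^T\Theta v\ge|\Theta v|^2/2,\qquad|Zv|\le|\Theta v|+A^{1/4}\sqrt k
$$

are likely. On these events,

$$
[Zv]^T\Theta v\ge\tfrac14\min\bigl\{|\Theta v|,\ A^{-1/4}|\Theta v|^2/\sqrt k\bigr\}.\tag{15}
$$

Suppose that $\sum_j|\Theta_j|\ge\sqrt s\,R/2$. For $v=[\mathbf 1]$, (7) and (3) give

$$
|\Theta v|^2\ge cR^2s/J\ge cA\sqrt k .
$$

Then (15) gives (14) with $i=1$. From now on suppose that $\sum_j|\Theta_j|<\sqrt s\,R/2$.

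*Case II.* Choose a unit vector $u_0$ such that $\mu=\Theta^Tu_0$ has norm $R$. Then $|\mu|_1\le\sqrt s\,R/2$. Outside its $s$ coordinates of largest absolute value, $\mu$ has squared norm at most $|\mu|_1^2/s\le R^2/4$. So some $v\in\mathcal V$ satisfies $|\Theta v|\ge\mu^Tv\ge R/4$.

By (3), the right side of (15) is then at least $c\sqrt{As\ell}$. Since $\log(e|\mathcal L_2|)\le Cs\ell$, we obtain (14).

*Case I.* Choose $u\in\mathcal U$ such that $\mu=\Theta^Tu$ satisfies $R/2\le|\mu|\le R$. Again $|\mu|_1\le\sqrt s\,R/2$. Set $\xi=Z^Tu-\mu$ and $\hat\mu=\psi(\mu+\xi)$.

Each $\xi_j$ is a sum of independent centered terms, with total variance at most $C$. Suppose that $nw_j\ge L^3$. Then these terms are bounded by $C/L$, by Lemma 1 and $k\le L$. Bernstein's inequality gives

$$
P(|\xi_j|>t)\le2\exp\{-c\min(t^2,Lt)\}.
$$

Choose $C_1$ large. Integrating the tail gives $E(|\xi_j|-\theta)_+^2\le Ce^{-c\theta^2}\le C/k$.

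Only $O(\log L)$ indices have $nw_j<L^3$, and $\log L\le CL/k$ in Case I. Thus

$$
E\sum_j(|\xi_j|-\theta)_+^2\le CL/k .
$$

Since $|\hat\mu_j|\le|\mu_j|+(|\xi_j|-\theta)_+$, it is likely that $|\hat\mu|\le R+A^{1/4}\sqrt{L/k}$.

Also $|\hat\mu_j-\mu_j|\le\theta+|\xi_j|$, so (3) gives

$$
E|\mu^T(\hat\mu-\mu)|\le C\sqrt{s\ell}\,R\le CA^{-1/2}R^2 .
$$

Hence it is likely that $\mu^T\hat\mu\ge R^2/8$. On these two events,

$$
u^T\Theta[\hat\mu]\ge c\min\bigl\{R,\ A^{-1/4}R^2\sqrt{k/L}\bigr\}\ge c\sqrt{Ak},
$$

because $r\ge ck$ and $r\ge\sqrt L$. Since $|\mathcal L_2|\le5^k$, we obtain (14).

Finally, the pair $(u,v)$ in (14) is independent of fold 5. By Lemma 1, it is likely that $|u^T(Z^*-\Theta)v|\le A^{1/4}$ and $\hat V(u,v)\le A^{1/2}$. For $A\ge A_0$, these inequalities and (14) imply (6). ∎

## 5 Lower bound for arbitrary tests

We now show that $r$ cannot be replaced by a quantity of smaller order. It is enough to replace the function $F$ used in [2] by a monotone polynomial in $F$.

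**Theorem 3.** *For every $\varepsilon>0$ there are $c_0>0$ and $n_0$, depending only on $K$ and $\varepsilon$, with the following property. Let $n\ge n_0$, and let $P_0$ be a PH law satisfying Assumptions A with $|\beta|_1\le K-1$. For every test $\phi$ there is a law $P$ satisfying (2) and Assumptions A such that*

$$
n\Delta^2\ge c_0r,\qquad E_P\phi\le E_{P_0}\phi+\varepsilon .
$$

*It has the same $\beta$, baseline hazard, covariate law and censoring law as $P_0$, and its function $h$ is a polynomial in $F$.*

*Proof.* We use the second moment method [8].

*The prior.* For integers $l\ge1$ set

$$
\varphi_l=2^{l/2}e^{-2^l\Lambda}=2^{l/2}(1-F)^{2^l}.
$$

Direct integration gives

$$
\int_0^\tau\varphi_l\varphi_{l'}\,d\Lambda\le2^{-|l-l'|/2},\qquad
\int_0^\tau\varphi_l^2\,d\Lambda\ge c,\qquad
\int_0^\tau\varphi_l\,d\Lambda\le2^{-l/2}.\tag{16}
$$

Set $q=\lfloor L/(10s)\rfloor$, so that $q\ge cL^{1/3}$. Independently, draw $l_j$ uniformly from $\{(j-1)q+1,\dots,jq\}$ for $j=1,\dots,s$, and draw $\gamma$ uniformly from $\{\pm k^{-1/2}\}^k$. For a small $\eta\in(0,1)$, set

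$$
h=-\Bigl(\frac{\eta r}{ns}\Bigr)^{1/2}\sum_{j=1}^s\varphi_{l_j}.\tag{17}
$$

This function is nondecreasing. By (16) and the positivity of the $\varphi_l$,

$$
n\Delta^2=n\int h^2d\Lambda-\frac n{\Lambda(\tau)}\Bigl(\int h\,d\Lambda\Bigr)^2\ge\frac{\eta r}s(cs-C)\ge c\eta r .
$$

Since all $l_j\le L/10$,

$$
\sqrt k\,\sup|h|\le\rho:=C\sqrt{kr}\,n^{-9/20}.
$$

By (3) and Assumption e), $\rho r\to0$. In particular, every draw satisfies Assumptions A.

*The likelihood ratio.* For one unit, set $N(t)=\mathbf 1\{X\le t,\delta=1\}$, $Y(t)=\mathbf 1\{X\ge t\}$ and $g(t)=h(t)\gamma^T\bar z$. The likelihood ratio process with respect to $P_0$ is (see [1])

$$
\mathcal R(t)=\exp\Bigl\{\int_0^tg\,dN-\int_0^tY(e^g-1)e^{\beta^Tz}d\Lambda\Bigr\}.
$$

It satisfies $d\mathcal R=\mathcal R(t-)(e^g-1)\,dM$, where $M=N-\int Ye^{\beta^Tz}d\Lambda$ is a $P_0$-martingale. Mark an independent draw from the prior by primes. Then

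$$
E_0\mathcal R(\tau)\mathcal R'(\tau)=1+E_0\int_0^\tau\mathcal R(t-)\mathcal R'(t-)(e^g-1)(e^{g'}-1)Ye^{\beta^Tz}d\Lambda .
$$

Uniformly, $\mathcal R=1+O(\rho)$ and $e^g-1=g\{1+O(\rho)\}$. Also $n\int E_0|gg'|\,d\Lambda\le Cr$, by Assumption b) and (16). Therefore

$$
\{E_0\mathcal R(\tau)\mathcal R'(\tau)\}^n\le\exp\{\gamma^TW\gamma'+o(1)\},\tag{18}
$$

where

$$
W=n\int_0^\tau hh'\,E_0[Ye^{\beta^Tz}\bar z\bar z^T]\,d\Lambda .
$$

Set

$$
b=\frac rs,\qquad\Omega=\frac16\sum_{i,j=1}^s2^{-|l_i-l_j'|/2}.
$$

By (16), $\|W\|\le C\eta b\Omega$. The average of $e^{\gamma^TW\gamma'}$ over the signs is at most $e^{\|W\|}$. It is also at most $e^{\|W\|^2/(2k)}$, because $\cosh a\le e^{a^2/2}$. So the $\chi^2$ divergence of the mixture of sample laws from $P_0^n$ satisfies

$$
1+\chi^2\le e^{o(1)}E\exp\{C\eta\min(b\Omega,\ b^2\Omega^2/k)\}.\tag{19}
$$

*The overlap.* We have $\sum_{l\in\mathbb Z}2^{-|l|/2}<6$. Thus, given the $l_j'$, the variable $\Omega$ is a sum of $s$ independent variables in $[0,1]$, and its mean is at most $\mu=s/q$.

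Set $\Psi(t)=t\log\{t/(e\mu)\}$ for $t\ge e\mu$, and $\Psi(t)=0$ otherwise. Chernoff's bound gives $P(\Omega\ge t)\le e^{-\Psi(t)}$. Hence $\Psi(\Omega)$ is stochastically dominated by a standard exponential variable. We claim that

$$
\min(bt,\ b^2t^2/k)\le C\{1+\Psi(t)\},\qquad0\le t\le s.\tag{20}
$$

By (3), $b\mu=r/q\le C\sqrt k$. This proves (20) for $t\le e^2\mu$. Now let $t>e^2\mu$, so that $\Psi(t)\ge t$.

In Case I we have $b\asymp\ell$ and $\mu\le C\sqrt k$. If $t\le k^{3/4}$, then

$$
b^2t^2/k\le C\ell^2k^{-1/4}t\le Ct .
$$

If $t>k^{3/4}$, then $\Psi(t)/t\ge\max(1,\tfrac14\log k-C)\ge c\ell$. So $bt\le C\Psi(t)$.

In Case II we have $b^2/k\le C\ell/s$. If $t\le s/\sqrt q$, then

$$
b^2t^2/k\le C\ell q^{-1/2}t\le Ct .
$$

If $s/\sqrt q<t\le s$, then $\Psi(t)/t\ge\log(\sqrt q/e)\ge c\ell$. So $b^2t^2/k\le C\ell t\le C\Psi(t)$. This proves (20).

From (19) and (20), for $C\eta<1$,

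$$
1+\chi^2\le\frac{e^{C\eta+o(1)}}{1-C\eta}.
$$

Choose $\eta$ small and then $n_0$ large, so that $\chi^2\le\varepsilon^2$. By the Cauchy–Schwarz inequality, the prior average of $E_P\phi$ is at most $E_{P_0}\phi+\varepsilon$. Some draw therefore has the required property. ∎

Theorems 1–3 establish (1). Under Assumptions A, for any asymptotic level $\alpha$ and any required power in $(\alpha,1)$, the minimax squared separation in model (2) has exact order $r/n$. The sharp constant is not determined here.

## 6 Examples

**Example 1 (the score test of [2]).** Fix $m$, $k$ and a law $P_0$ as in Theorem 3. The statistic of [2] is $n^{-1}\hat U^T\hat D^{-1}\hat U$, where $\hat U$ is the partial likelihood score with weight $-\hat F$. We take the weight $\hat F^2$ in the leading term of $\hat D$, as in the proof of Theorem 1 of [2]. Under $P_0$, the matrix $\hat D$ has a positive definite limit, and the statistic converges in law to $\chi^2(k)$ [2, Section 5].

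Let $\gamma$ be the first coordinate vector. Let $h=-\mathbf 1\{\Lambda(t)\le a_n\}$, where $0<a_n=o(n^{-1/2})$. Then $\Delta^2\sim a_n$, and the law of one observation is within $O(a_n)$ of $P_0$ in total variation. So the two samples can be coupled to differ in $d_n=o_P(\sqrt n)$ units.

With probability tending to one, both samples have at least $cn$ units at risk throughout $[0,\tau]$. Their normalized risk set sums differ by $O(d_n/n)$, uniformly in time and over bounded sets of coefficients. Their normalized counting measures differ by the same order in total variation.

The normalized log partial likelihood is strongly concave near $\beta$, with probability tending to one. Hence the two Cox estimators differ by $O_P(d_n/n)$. The same then holds for the Breslow estimators, for $n^{-1}\hat U$ and for $\hat D$. The two statistics thus differ by $o_P(1)$, and the power tends to $\alpha$.

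By Theorem 2, the test (6) has power tending to one against these alternatives whenever $na_n/\sqrt{\log n}\to\infty$.

**Example 2 (separate shapes).** Suppose only that each of the $k$ coefficients is monotone, with a shape of its own. Take $m=k\le n^{1/4}$, $z$ uniform on $\{\pm1\}^k$, $\beta=0$, $\lambda=1$ and $T^c=\tau=1$.

Let $\beta_i(t)=\gamma_ih_i(t)$. Here $\gamma$ is drawn as in Section 5. The $h_i$ are independent copies of (17), with $r$ replaced by $\sqrt{kL}$ and $s$ by $\lceil\sqrt L\rceil$. Then $n\Delta^2\ge c\eta\sqrt{kL}$ and $\mu=s/q\le C$.

The calculation leading to (18) still applies, and $E_0[Yzz^T]$ is now diagonal. The exponent becomes

$$
\sum_{i=1}^k\operatorname{sign}(\gamma_i\gamma_i')\,W_i+o(1),\qquad0\le W_i\le C\eta\,\Omega_i/\sqrt k .
$$

The overlaps $\Omega_i$ are independent, and $Ee^{a\Omega_i}\le\exp\{\mu(e^a-1)\}$ for $a\ge0$. So $E\cosh W_i\le1+C\eta^2/k$, and

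$$
1+\chi^2\le e^{C\eta^2+o(1)}.
$$

Thus every test needs $n\Delta^2$ of order at least $\sqrt{k\log n}$ for uniform power in this larger class. The smaller order (1) comes from the single index $\gamma^T\bar z$ in the group model of [2], that is, from the monotonicity of all hazard ratios.
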